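\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{State-space smoothers are near-optimal among all message-passing algorithms for Gaussian Processes on one dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State-space models make Gaussian Process (GP) inference on one dimension run in linear time, and Loper, Blei, Cunningham and Paninski proved that they approximate every continuous integrable stationary kernel. This leaves open how large the state must be, and whether some other kind of algorithm could do much better with the same memory. We show that none can. Take any algorithm that moves at most $b$ nats across each gap between consecutive observations; it may be nonlinear and randomized, and may make any number of passes. Then one forward and one backward linear recursion of dimension $m+17b/\eps$ estimate every linear functional of the data, at every time point, with at most $1+\eps$ times its mean squared error. The kernel and the observation times are arbitrary, and $m$ counts the strong canonical correlations between past and future. The order $b/\eps$ is sharp. For $n$ observations, $m$ can be dropped at the price of a factor $\log^2 n$. For likelihoods neither correction is needed: any one-pass forecaster is matched, within a factor three in Kullback--Leibler divergence, by a Gaussian state-space model of rank $63b$. For stationary data on a grid the recursions can be made time-invariant, and forecasters can be matched by Latent Exponentially Generated (LEG) kernels.
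\end{abstract}

\section{Introduction}

Exact inference in a Gaussian Process with $n$ observations generally costs $O(n^3)$ operations. On one dimension a standard remedy is to replace the process by a linear state-space model \cite{hartikainen}. Everything before a time point is then summarized by a vector of length $Q$, the rank, and so is everything after it. Two sweeps through the data compute all the summaries.

Loper et al.\ \cite{loper} proved that this approach is general: their LEG kernels uniformly approximate every continuous integrable stationary kernel. They also asked what rank is needed, and investigated that question numerically. There are constructions for particular kernels \cite{hartikainen,karvonen}, and Song \cite{song} recently found the optimal rate for linear predictors of a process with power-law memory. Behind the question lies a broader one. When the rank comes out large, is the problem hard, or is a linear state a poor way to spend memory? A recurrent network, a data-dependent sketch or an iterative solver might conceivably get by with far less.

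As far as we know, no general answer has been given. The Gaussian information bottleneck \cite{chechik,creutzig} shows that a noisy linear summary is optimal at a single time point, but there the encoder sees the entire past, and no summary has to be computed from the previous one. For a cascade of just two encoders, Cuff et al.\ \cite{cuff} obtain inner and outer bounds. Turnstile streaming algorithms can be turned into linear sketches \cite{li}, but that reduction needs correctness on arbitrary streams of insertions and deletions. The nonlinear lower bound in \cite{song} assumes contractive dynamics with bounded derivatives. Moreover, nonlinear codes are known to be useful for correlated Gaussian data: one can store only the low-order digits of a number and recover the others from later observations \cite{wyner,krithivasan}.

We prove that every algorithm can be replaced by a linear one. The only thing we restrict is the amount of information that crosses each gap in the time axis. The replacement is a single state-space smoother, which is nearly as accurate as the algorithm at every time point and for every linear estimation task at once. Up to logarithmic factors, the rank needed for a task is therefore the memory that any method needs for it.

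The proof has two steps. First we give the algorithm some extra Gaussian observations and read off, from its error covariances, a noisy linear algorithm that is at least as accurate. This builds on two ideas from multiterminal source coding: an auxiliary variable that makes the sources conditionally independent \cite{wagner}, and a comparison of optimal with linear estimation \cite{wang}. What is new is a choice of auxiliary variables that works at all gaps together and makes the resulting messages recursive. Second we round the noisy messages to short noiseless ones, without letting errors accumulate over time. For this we use subspaces on which an indefinite form is nonnegative, in the spirit of Hankel-norm model reduction \cite{dewilde,treil}.

There are three contributions. The first is the optimality of state-space smoothers for arbitrary kernels and observation times (Theorems \ref{thm:main} and \ref{thm:dyadic}). The second is the corresponding result for likelihoods (Theorem \ref{thm:kl}). The third is a time-invariant version, which leads back to LEG kernels (Theorem \ref{thm:leg}). We begin by defining the two classes of algorithms. Standard tools are stated and proved in Appendix \ref{sec:known}.

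\section{Message-passing algorithms and state-space smoothers}

Let $x=(x_1,\dots,x_n)$ be the observations of a zero-mean GP, listed in time order. Each $x_t$ is a vector, and the dimensions may differ. We assume only that the covariance $\Sigma$ of $x$ is positive definite, as it is whenever there is observation noise. Put $J=\Sigma^{-1}$. Subscripts select principal blocks before any inversion, so $\Sigma_{\le t}^{-1}$ is the precision of $x_{\le t}$, while $J_{\le t}$ is its precision given $x_{>t}$. We write
\[
\err(u\mid Y)=\E\,\Cov(u\mid Y)
\]
for the error matrix of the best estimate of $u$ from $Y$. Entropy $\Ent$, differential entropy $h$ and mutual information $\MI$ are in nats.

\begin{definition}
In a \textbf{message-passing algorithm}, site $t$ holds $x_t$ and private random coins. Neighboring sites exchange messages in finitely many scheduled rounds. Each message takes values in a countable set and is an arbitrary measurable function of the sender's data, its coins and the messages it has received. Let $M_t$ be the list of all messages between sites $t$ and $t+1$, and let $M_0,M_n$ be constant. The algorithm has \textbf{width} $b$ if $\Ent(M_t)\le b$ for all $t$. The \textbf{view} of site $t$ is $Y_t=(M_{t-1},x_t,M_t)$. The algorithm is \textbf{one-pass} if each $M_t$ is a single message from $t$ to $t+1$, sent in increasing order of $t$.
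\end{definition}

The algorithm may depend on $\Sigma$ in any way, and local computation is free. A streaming algorithm or recurrent network with $b$ bits of state has width $b$. If it makes $r$ sweeps in alternating directions, keeping unlimited notes at each site, it has width $rb$.

\begin{definition}
A \textbf{state-space smoother} of \textbf{rank} $Q$ is a pair of recursions in $\R^Q$,
\[
z_t=A_tz_{t-1}+B_tx_t,\qquad z'_t=A'_tz'_{t+1}+B'_tx_t,\qquad z_0=z'_{n+1}=0,
\]
with deterministic matrices. Its view at site $t$ is $Z_t=(z_{t-1},x_t,z'_{t+1})$.
\end{definition}

Since $Z_t$ is linear in $x$, the best estimates from it are linear too. Kalman smoothing under a LEG prior of rank $Q$ has this form. So does multiplication by a sequentially semiseparable matrix of order $Q$ \cite{dewilde,paltorp}.

We use two elementary properties of message passing. Both are forms of the rectangle property of communication protocols \cite{kushilevitz}.

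\begin{lemma}[Locality]\label{lem:local}
For an interval of sites $U=\{s+1,\dots,r\}$, put $Y_U=(M_s,x_U,M_r)$.
\begin{enumerate}
\item The likelihood of $(M_s,M_r)$ given $x$ is a product of a function of $x_{\le s}$, a function of $x_U$ and a function of $x_{>r}$.
\item Given $Y_U$, the messages and coins inside $U$ are independent of $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
The transcripts equal $\mu=(\mu_t)$ exactly when each site $t$, on receiving the incoming messages listed in $(\mu_{t-1},\mu_t)$, produces the outgoing ones. For fixed $x$ these are independent events, and the $t$th involves only $x_t$ and the coins of site $t$. Thus $\mathbb{P}(M=\mu\mid x)=\prod_t\phi_t(\mu_{t-1},x_t,\mu_t)$. Summing out all transcripts but $\mu_s,\mu_r$ gives part 1. When we condition on $\mu_s,\mu_r$, the factors from outside $U$ cancel, which gives part 2.
\end{proof}

In particular, no estimate of $c^\top x$ produced at site $t$ has mean squared error below $\err(c^\top x\mid Y_t)$.

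\section{Connections between width, rank and the kernel}

The kernel enters our bounds through one integer. The eigenvalues of $\Sigma_{\le t}^{-1}J_{\le t}^{-1}$ are $1-\rho_i^2$, where the $\rho_i$ are the canonical correlations between $x_{\le t}$ and $x_{>t}$, padded with zeros. Let $m$ be the maximum over $t$ of the number of $i$ with $\rho_i^2>1/2$. Then
\begin{equation}\label{eq:m}
\Sigma_{\le t}^{-1}\succeq \tfrac12J_{\le t}\quad\text{on a subspace of codimension at most }m.
\end{equation}
The next lemma says that $m$ usually does not grow with $n$, and that small rank implies small width. The rest of the paper proves the converse of the latter.

\begin{lemma}[Two elementary bounds]\label{lem:connect}\leavevmode
\begin{enumerate}
\item Suppose the observations lie in $\R^D$, are at least $\Delta$ apart in time, and include independent noise of covariance at least $\sigma^2I$. Suppose the kernel satisfies $\|k(\tau,\tau')\|\le\psi(|\tau-\tau'|)$ with $\psi$ nonincreasing and integrable. Then $m\le D\ell$ for any integer $\ell\ge0$ with $\sum_{j>\ell}\psi(j\Delta)\le\sigma^2/\sqrt2$.
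\item Given a smoother of rank $Q$, choose state coordinates so that the maps $x\mapsto z_t$ and $x\mapsto z'_t$ have orthonormal rows. All its states can be computed to Euclidean accuracy $\eta$ by an algorithm of width $O\big(Q\log[2nQ(1+\|\Sigma\|^{1/2}/\eta)]\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}\leavevmode
\begin{enumerate}
\item In $\Cov(x_{\le t},x_{>t})$, set the rows of the last $\ell$ sites to zero. This is a change of rank at most $D\ell$. By the Schur test, what remains has norm at most $\sigma^2/\sqrt2$. Both marginal covariances are at least $\sigma^2I$.
\item In these coordinates $A_tA_t^\top+B_tB_t^\top=I$, so $A_t$ does not amplify errors. Round each coordinate to a multiple of $\eta/(n\sqrt Q)$ at each step, and do the same in the backward pass. An integer variable with second moment $s^2$ has entropy $O(\log(2+s))$.\qedhere
\end{enumerate}
\end{proof}

\section{Optimality of state-space smoothers for vector-valued time-series}

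We first show that nonlinearity and interaction can be removed with no loss of accuracy, if the messages are allowed to be long and noisy. Let $V$ be the map $w\mapsto(w,0)$ that extends a vector on sites $\le t$ to sites $\le t+1$.

\begin{theorem}\label{thm:exact}
For every algorithm of width $b$ there are matrices $G_t\succeq0$, indexed by the sites $\le t$, such that
\begin{equation}\label{eq:G}
V^\top G_{t+1}V\preceq G_t,\qquad \log\det\big(I+(2J_{\le t})^{-1}G_t\big)\le 2b,
\end{equation}
and matrices $G'_t\succeq0$, indexed by the sites $\ge t$, with the time-reversed properties, such that
\begin{equation}\label{eq:dom}
\err(x_{\ne t}\mid Y_t)^{-1}\preceq J_{\ne t}+(G_{t-1}\oplus G'_{t+1})\qquad\text{for all }t.
\end{equation}
If the algorithm is one-pass then $G'_t=0$. In that case, for independent standard normal $\xi$ and any $T$ with $T^\top T\preceq J_{\le t}-\Sigma_{\le t}^{-1}$,
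\begin{equation}\label{eq:causal}
\err(x_{\le t}\mid M_t,\,Tx_{\le t}+\xi)^{-1}\preceq\Sigma_{\le t}^{-1}+G_t+T^\top T.
\end{equation}
\end{theorem}

To interpret this, think of $G_t^{1/2}x_{\le t}$ plus standard normal noise as a forward message. The first inequality in \eqref{eq:G} says that each message can be generated from the previous one and the new observation. The right side of \eqref{eq:dom} is the posterior precision at a site that receives one such message from each direction.

\begin{proof}
Let $\tilde x=x+x^\circ$, where $x^\circ$ is an independent copy of $x$. Given $\tilde x$, the precision of $x$ is $2J$. Define
\[
P_t=\err(x_{\le t}\mid M_t,x_{>t},\tilde x),\qquad P'_t=\err(x_{\ge t}\mid M_{t-1},x_{<t},\tilde x),
\]
and put $G_t=P_t^{-1}-2J_{\le t}$ and $G'_t=(P'_t)^{-1}-2J_{\ge t}$. Lemma \ref{lem:err}(1) gives $G_t\succeq0$ and the determinant bound. The statements about $G'_t$ follow from those about $G_t$ by reversing time.

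\begin{enumerate}
\item \emph{The messages are recursive.} Conditioning on more can only reduce the error, so
\begin{equation}\label{eq:mono}
P_{t+1}\succeq\err(x_{\le t+1}\mid M_t,M_{t+1},x_{>t},\tilde x)=VP_tV^\top .
\end{equation}
In the equality we dropped $M_{t+1}$, by Lemma \ref{lem:local}(2) for $U=\{t+1,\dots,n\}$. Now \eqref{eq:mono} says that $\|P_{t+1}^{-1/2}VP_t^{1/2}\|\le1$, which is equivalent to $V^\top P_{t+1}^{-1}V\preceq P_t^{-1}$. Subtracting $2V^\top J_{\le t+1}V=2J_{\le t}$ completes \eqref{eq:G}.

\item \emph{Separating the two sides.} Fix $t$ and write $u=(x_{<t},x_{>t})$. Let $\hat J$ be $J_{\ne t}$ with the signs of its two off-diagonal blocks reversed. It is conjugate to $J_{\ne t}$ by $I\oplus(-I)$, so it is positive definite. Let $v=\hat J^{1/2}u+\xi$ with $\xi$ an independent standard normal vector. Given $(x_t,v)$, the precision of $u$ is
\[
J_{\ne t}+\hat J=2J_{<t}\oplus2J_{>t},
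\]
so $x_{<t}$ and $x_{>t}$ are conditionally independent. By Lemma \ref{lem:local}(1) they remain so given $(Y_t,v)$. Hence $\err(u\mid Y_t,v)$ is block diagonal, and its first block is
\[
\err(x_{<t}\mid Y_t,v,x_{>t})=\err(x_{<t}\mid M_{t-1},x_{\ge t},v),
\]
where Lemma \ref{lem:local}(2) lets us drop $M_t$.

The variable $v$ depends on $t$, but we can exchange it for $\tilde x$. Indeed, conditioning on $(x_{\ge t},v)$ and on $(x_{\ge t},\tilde x)$ leaves $x$ with the same covariance, $(2J_{<t})^{-1}\oplus0$. By Lemma \ref{lem:err}(2), applied to the whole vector $x$, the first block equals $P_{t-1}$. Likewise the second equals $P'_{t+1}$. Lemma \ref{lem:err}(3) now gives
\begin{equation}\label{eq:split}
P_{t-1}\oplus P'_{t+1}=\err(u\mid Y_t,v)\preceq\big(\err(u\mid Y_t)^{-1}+\hat J\big)^{-1},
\end{equation}
where $\err(u\mid Y_t)$ is invertible by Lemma \ref{lem:err}(1). Invert both sides and subtract $\hat J$ to get \eqref{eq:dom}.

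\item \emph{One-pass algorithms.} Here $M_{t-1}$ is a function of $x_{<t}$ and coins, so it has no effect on $P'_t$, and $G'_t=0$. Next write $u=x_{\le t}$ and choose $S$ with $S^\top S=2J_{\le t}-\Sigma_{\le t}^{-1}-T^\top T$. With $\xi'$ another independent standard normal vector, the pair $(Tu+\xi,Su+\xi')$ leaves $u$ with precision $2J_{\le t}$. So does the pair $(x_{>t},\tilde x)$. Given $u$, both pairs are independent of $M_t$. Parts 2 and 3 of Lemma \ref{lem:err} therefore yield
\begin{equation}\label{eq:split2}
P_t=\err(u\mid M_t,Tu+\xi,Su+\xi')\preceq\big(\err(u\mid M_t,Tu+\xi)^{-1}+S^\top S\big)^{-1},
\end{equation}
which rearranges to \eqref{eq:causal}.\qedhere
\end{enumerate}
\end{proof}

It remains to shorten the messages. Keeping the top eigenvectors of each $G_t$ would not work, because the directions kept at time $t+1$ need not be computable from those kept at time $t$. We choose the directions to \emph{forget} instead, and choose them so that whatever can be forgotten now can be forgotten forever.

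\begin{theorem}[Optimality of state-space smoothers]\label{thm:main}
For every algorithm of width $b$ and every $\eps\in(0,1]$ there is a state-space smoother of rank at most $m+17b/\eps$ such that
\begin{equation}\label{eq:main}
\Cov(x\mid Z_t)\preceq(1+\eps)\,\err(x\mid Y_t)\qquad\text{for all }t.
\end{equation}
If the algorithm is one-pass, the smoother needs no backward recursion, and for all $t$
\begin{equation}\label{eq:log}
\MI(x_{t+1};x_{\le t}\mid z_t)\le(1+\eps)\,\MI(x_{t+1};x_{\le t}\mid M_t).
\end{equation}
\end{theorem}

\begin{proof}
Consider the indefinite quadratic forms $\Omega_t=\frac\eps2\Sigma_{\le t}^{-1}-G_t$.
\begin{enumerate}
\item \emph{Counting negative directions.} By \eqref{eq:G}, at most $2b/\log(1+\eps/8)\le17b/\eps$ eigenvalues of $(2J_{\le t})^{-1}G_t$ exceed $\eps/8$. So $G_t\preceq\frac\eps4J_{\le t}$ on a subspace of at most that codimension. Intersecting it with the subspace in \eqref{eq:m} shows that $\Omega_t$ has at most $Q=\lfloor m+17b/\eps\rfloor$ negative eigenvalues.

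\item \emph{Building the recursion.} Observing $x_{t+1}$ increases the precision of $x_{\le t}$, that is, $V^\top\Sigma_{\le t+1}^{-1}V\succeq\Sigma_{\le t}^{-1}$. With \eqref{eq:G} this gives
\[
V^\top\Omega_{t+1}V\succeq\Omega_t .
\]
Start from $W_0=\{0\}$. If $\Omega_t$ is nonnegative on $W_t$, then $\Omega_{t+1}$ is nonnegative on $VW_t$. By Lemma \ref{lem:krein}(1), $VW_t$ lies in a subspace $W_{t+1}$ of codimension at most $Q$ on which $\Omega_{t+1}$ is nonnegative. Let $F_t$ be a matrix with $Q$ rows and kernel $W_t$, and set $z_t=F_tx_{\le t}$. Since $F_{t+1}V$ vanishes on $\ker F_t$, it equals $A_{t+1}F_t$ for some $A_{t+1}$. Thus $z_{t+1}=A_{t+1}z_t+B_{t+1}x_{t+1}$. Build $W'_t$ and $z'_t$ in the same way from $G'_t$. If all $G'_t$ vanish, take $z'_t=0$.

\item \emph{Squared error.} Let $w=(w_1,w_2)\in W_{t-1}\oplus W'_{t+1}$. The number $w_1^\top\Sigma_{<t}^{-1}w_1$ is the minimum of the form $J$ over all extensions of $w_1$, so it is at most $w^\top J_{\ne t}w$. The same holds for $w_2^\top\Sigma_{>t}^{-1}w_2$. By \eqref{eq:dom},
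\[
w^\top\err(x_{\ne t}\mid Y_t)^{-1}w\le w^\top J_{\ne t}w+\tfrac\eps2w_1^\top\Sigma_{<t}^{-1}w_1+\tfrac\eps2w_2^\top\Sigma_{>t}^{-1}w_2\le(1+\eps)\,w^\top J_{\ne t}w .
\]
Both views contain $x_t$, so Lemma \ref{lem:err}(4), applied conditionally on $x_t$, gives \eqref{eq:main}.

\item \emph{Logarithmic loss.} Write $u=x_{\le t}$ and $K=\Sigma_{\le t}^{-1}+G_t$. After an invertible change of coordinates, $x_{t+1}=Tu+\xi$ with $\xi$ standard normal and independent of $(u,M_t)$. The precision of $u$ given $x_{t+1}$ is at most its precision given $x_{>t}$, so $T^\top T\preceq J_{\le t}-\Sigma_{\le t}^{-1}$. Apply the I-MMSE identity \cite{guo} conditionally on $M_t$, and then \eqref{eq:causal}:
\begin{align*}
\MI(x_{t+1};u\mid M_t)&=\frac12\int_0^1\tr\big[T\,\err(u\mid M_t,\sqrt s\,Tu+\xi)\,T^\top\big]\,ds\\
&\ge\frac12\int_0^1\tr\big[T(K+sT^\top T)^{-1}T^\top\big]\,ds=\frac12\log\det(I+TK^{-1}T^\top).
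\end{align*}
On $W_t$ we have $K\preceq(1+\eps)\Sigma_{\le t}^{-1}$, so $\Cov(u\mid z_t)\preceq(1+\eps)K^{-1}$ by Lemma \ref{lem:err}(4). Hence
\[
\MI(x_{t+1};u\mid z_t)\le\tfrac12\log\det\big(I+(1+\eps)TK^{-1}T^\top\big).
\]
Since $\log(1+(1+\eps)a)\le(1+\eps)\log(1+a)$ for $a\ge0$, we obtain \eqref{eq:log}.\qedhere
\end{enumerate}
\end{proof}

The order $b/\eps$ cannot be improved. Let $n=2$, with $x_1$ standard normal in $\R^{rp}$ and independent of $x_2$, so that $m=0$. Split $x_1$ into $r$ groups of $p$ coordinates. For each group, send the index and sign of the coordinate of largest absolute value. Then $b=r\log(2p)$, and $\err(x_1\mid Y_2)=(1-\nu^2/p)I$, where $\nu\sim\sqrt{2\log p}$ is the expected largest absolute value. Take $\eps=\nu^2/p$. A smoother of rank below $rp$ leaves some unit functional of $x_1$ with variance $1>(1+\eps)(1-\eps)$. So \eqref{eq:main} requires rank $rp=(2-o(1))\,b/\eps$ as $p\to\infty$.

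When $m$ is large, distant observations can serve as side information in many directions, which is the situation most favorable to nonlinear codes. Even then their advantage is at most polylogarithmic.

\begin{theorem}\label{thm:dyadic}
For every algorithm of width $b$ and every $\eps\in(0,1]$ there is a state-space smoother of rank at most $6b\lceil\log_2n\rceil^2/\eps$ that satisfies \eqref{eq:main}.
\end{theorem}

\begin{proof}
Assume $n\ge2$ and put $k=\lceil\log_2n\rceil$. Halve the set of sites repeatedly to get a binary tree of intervals of depth at most $k$. Let $\cH$ be the space of linear functionals of $x$ with the covariance inner product, and let $\cH_U$ be the span of the coordinates of $x_U$. By Lemma \ref{lem:err}(1), for $y\in\cH_U^\perp$ we can write
\[
\err(y\mid Y_U)=\langle y,(I+G_U)^{-1}y\rangle,\qquad G_U\succeq0,\quad\log\det(I+G_U)\le4b .
\]
Call a subspace $X\supseteq\cH_U$ \emph{$a$-good for $U$} if $\Var(y\mid X)\le(1+a)\err(y\mid Y_U)$ for all $y\in\cH$. If $\Pi$ is the projection onto $X^\perp$, this says $\|\Pi(I+G_U)^{1/2}\|^2\le1+a$. Equivalently, $G_U\preceq aI$ on $X^\perp$.

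We construct, for each interval $U$ at depth $j$, a subspace $X_U$ that is $(j\eps/k)$-good for $U$. At the root take $\cH$. Suppose $X_U$ is $a$-good for $U$, and let $U'$ be a child of $U$. Lemma \ref{lem:local}(2) gives $\err(y\mid Y_U)\le\err(y\mid Y_{U'})$, so $X_U$ is also $a$-good for $U'$. Compress $G_{U'}$ to $X_U\ominus\cH_{U'}$, and let $X_{U'}$ be the span of $\cH_{U'}$ and the eigenvectors with eigenvalue above $\eps/k$. Then $X_{U'}\subseteq X_U$, and
\begin{equation}\label{eq:dim}
\dim(X_{U'}\ominus\cH_{U'})\le4b/\log(1+\eps/k)\le6bk/\eps .
\end{equation}
Any $y\perp X_{U'}$ is an orthogonal sum of some $y_1\perp X_U$ and some $y_2\in X_U\ominus X_{U'}$. Hence
\[
\|G_{U'}^{1/2}y\|\le\sqrt a\,\|y_1\|+\sqrt{\eps/k}\,\|y_2\|\le\sqrt{a+\eps/k}\,\|y\|,
\]
and $X_{U'}$ is $(a+\eps/k)$-good for $U'$. In particular each $X_{\{t\}}$ is $\eps$-good for $\{t\}$.

It remains to compute these functionals recursively. The truncation of $y=\sum_sc_s^\top x_s$ at $t$ is $\sum_{s\le t}c_s^\top x_s$. Let $z_t$ list a basis for the span of the truncations at $t$ of the spaces $X_{\{s\}}$ with $s>t$. Truncating an entry of $z_{t+1}$ at $t$ gives an element of this span, so $z_{t+1}$ is linear in $(z_t,x_{t+1})$. For $t\ge1$, the sites beyond $t$ are a union of at most $k$ intervals $U$ of the tree. For each of them $X_{\{s\}}\subseteq X_U$ when $s\in U$, and truncation at $t$ annihilates $\cH_U$. By \eqref{eq:dim}, $z_t$ has at most $6bk^2/\eps$ entries. Define $z'_t$ symmetrically. Every element of $X_{\{t\}}$ is then a linear function of $Z_t$, which proves \eqref{eq:main}.
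\end{proof}

\section{Optimality of state-space likelihoods}

We now turn from estimates to probability models. Suppose that a one-pass algorithm issues a density $q_t(\cdot\mid M_{t-1})$ for each $x_t$ before seeing it. These densities need not be Gaussian. If $p$ is the true law of $x$, the \textbf{regret} is
\[
\mathcal R=\sum_t\E\log\frac{p(x_t\mid x_{<t})}{q_t(x_t\mid M_{t-1})}.
\]
For a deterministic algorithm this is the Kullback--Leibler divergence from $p$ to the model that it defines. By a \textbf{Gaussian state-space model} of rank $Q$ we mean a law under which each $(z_t,x_t)$ is a linear function of $z_{t-1}\in\R^Q$ plus independent Gaussian noise. The coefficients may depend on $t$.

\begin{theorem}\label{thm:kl}
For every one-pass algorithm with width $b$ and regret $\mathcal R$ there is a Gaussian state-space model $q$ of rank at most $63b$ with $\KL(p\,\|\,q)\le3\mathcal R$.
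\end{theorem}

\begin{proof}
The idea is that $m$ cannot be large over a stretch on which the regret is small. Put
\[
\delta_t=\MI(x_t;x_{<t}\mid M_{t-1})=h(x_t\mid M_{t-1})-h(x_t\mid x_{<t}),
\]
so that $\sum_t\delta_t\le\mathcal R$. For $U=\{s+1,\dots,r\}$ write $\delta_U=\sum_{t\in U}\delta_t$. When $t\in U$, the message $M_{t-1}$ is generated from $(M_s,x_{s+1},\dots,x_{t-1})$ with fresh coins. The chain rule and data processing give
\begin{equation}\label{eq:block}
\MI(x_{\le s};x_U)\le\Ent(M_s)+\sum_{t\in U}\big[h(x_t\mid M_s,x_{s+1},\dots,x_{t-1})-h(x_t\mid x_{<t})\big]\le b+\delta_U .
\end{equation}

Partition the sites from left to right into maximal intervals with $\delta_U\le3b$; a site with $\delta_t>3b$ forms an interval by itself. Any two consecutive intervals have total weight above $3b$. Their number $N$ therefore satisfies $b(N-1)\le2b\lfloor N/2\rfloor\le\frac23\mathcal R$.

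We build a model $q_U$ for each interval. For a single site use the true marginal $p_U$. Otherwise consider the sequence $(x_{\le s},x_{s+1},\dots,x_r)$, in which the past has been merged into one site. By \eqref{eq:block}, the mutual information across each of its gaps is at most $4b$. A canonical correlation with $\rho^2>1/2$ contributes more than $\frac12\log2$ to this information, so the sequence has $m\le12b$. Theorem \ref{thm:main} with $\eps=1/3$ gives a forward recursion of rank at most $63b$, with $\MI(x_t;x_{<t}\mid z_{t-1})\le\frac43\delta_t$ for $t\in U$.

Under $q_U$, draw $z_s$ from its true law. Then repeatedly draw $x_t$ from $p(x_t\mid z_{t-1})$ and update $z_t$. Marginalizing out $z_s$ does not increase divergence, so
\[
\KL(p_U\|q_U)\le\sum_{t\in U}\MI(x_t;z_s,x_{s+1},\dots,x_{t-1}\mid z_{t-1})\le\tfrac43\delta_U .
\]
The product $q=\prod_Uq_U$ is a Gaussian state-space model whose state is redrawn at each boundary. The first interval has no past, so \eqref{eq:block} gives
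\[
\KL(p\|q)=\sum_U\big[\MI(x_{\le s};x_U)+\KL(p_U\|q_U)\big]\le b(N-1)+\mathcal R+\tfrac43\mathcal R\le3\mathcal R.\qedhere
\]
\end{proof}

\section{Optimality of LEG kernels for stationary processes}

In this section $(x_t)_{t\in\mathbb Z}$ is a stationary GP in $\R^D$ whose spectral density $f$ is continuous and positive definite. This holds for any summable kernel observed with noise. We scale the data so that $f\succeq I$, and write $\int$ for the average over the circle. Now $\Sigma$ and $J$ are bounded operators on $\ell^2$, and $x_{\le t}$ denotes the infinite past. The covariance between past and future is a Hankel operator with continuous symbol, hence compact. So $m$ is a finite constant that depends only on $f$.

Recall from \cite{loper} that a LEG process of rank $Q$ is a linear image, plus white observation noise, of a stationary process in $\R^Q$ solving $dz=-\frac12(NN^\top+R-R^\top)z\,d\tau+N\,dw$. If its samples at the integers have a continuous positive definite spectral density $g$, its divergence from $x$ per observation is
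\[
d(f\|g)=\frac12\int\big[\tr(g^{-1}f)-D-\log\det(g^{-1}f)\big].
\]

\begin{theorem}[Optimality of LEG kernels]\label{thm:leg}
Run any algorithm of width $b$ on $x_1,\dots,x_n$, and let $\eps\in(0,1]$.
\begin{enumerate}
\item There is a stable time-invariant smoother on $\mathbb Z$, of rank at most $m+17b/\eps$, such that for every $y_t=\sum_jc_j^\top x_{t+j}$ with $c\in\ell^2$,
\[
\Var(y_0\mid Z_0)\le(1+\eps)\,\frac1n\sum_{t=1}^n\err(y_t\mid Y_t).
\]
If the algorithm is one-pass, no backward recursion is needed.
\item Suppose the algorithm is one-pass and its forecasts have average expected logarithmic loss $h(x_1\mid x_{\le0})+\delta$. For every $\eta\in(0,1)$ there is a LEG process with $d(f\|g)\le(1+\eps)\delta+\eta$ and rank at most
\[
CD\big(m+b/\eps+\log(2\,\E\|x_0\|^2/\eta)\big),
\]
where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}\leavevmode
\begin{enumerate}
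\item Let $M_t$ be constant for $t\le0$ and for $t\ge n$. Lemmas \ref{lem:local} and \ref{lem:err} apply to the infinite sequence, so the proof of Theorem \ref{thm:exact} gives \eqref{eq:mono}, \eqref{eq:split} and, in the one-pass case, \eqref{eq:split2}. Index coordinates by their lag from $t$. Then the blocks of $\Sigma$ and $J$ in these formulas do not depend on $t$, and $V$ is the unilateral shift.

Let $\bar P$ be the average of $P_0,\dots,P_{n-1}$, and put $G=\bar P^{-1}-2J_{\le0}$. Since $M_0$ and $M_n$ are both constant, $P_0=P_n$. Averaging \eqref{eq:mono} therefore gives $\bar P\succeq V\bar PV^\top$ with no boundary term, and hence $V^\top GV\preceq G$. We have $G\succeq0$, and the determinant bound in \eqref{eq:G} holds for $G$ by concavity of $\log\det$. Define $G'$ similarly from $P'_2,\dots,P'_{n+1}$. By Lemma \ref{lem:err}(3), the right sides of \eqref{eq:split} and \eqref{eq:split2} are concave in the error operator. So \eqref{eq:dom} and \eqref{eq:causal} hold with $G$, $G'$ and the time-averaged error operators.

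As in Theorem \ref{thm:main}, the form $\Omega=\frac\eps2\Sigma_{\le0}^{-1}-G$ has $Q\le m+17b/\eps$ negative directions and satisfies $V^\top\Omega V\succeq\Omega$. Lemma \ref{lem:krein}(2) gives a $V$-invariant subspace $W$ of codimension $Q$ on which $\Omega$ is nonnegative. Let $F:\ell^2\to\R^Q$ be bounded and onto with kernel $W$. Then $FV=AF$ for some $A$, so $z_t=F(x_t,x_{t-1},\dots)$ obeys $z_t=Az_{t-1}+Bx_t$. The matrix $A$ is stable because $A^jF=FV^j\to0$. Treat the backward recursion in the same way. Step 3 of the proof of Theorem \ref{thm:main}, applied to the averaged error operator, finishes the proof.

\item Step 4 of that proof, averaged over $t$, gives $\MI(x_1;x_{\le0}\mid z_0)\le(1+\eps)\delta$. Write $\E[x_1\mid z_0]=Lz_0$ and $E=\Cov(x_1\mid z_0)$. By the Szeg\H{o} formula \cite{wiener}, this inequality reads
\[
\tfrac12\Big(\log\det E-\int\log\det f\Big)\le(1+\eps)\delta .
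\]
The prediction error filter is $a(\theta)=I-L(e^{i\theta}I-A)^{-1}B$. Put $\kappa=a^*E^{-1}a$. Then $\int\tr\kappa\le\int\tr(\kappa f)=D$. Also $\det a$ is analytic outside the unit disc and equals $1$ at infinity, so Jensen's formula gives $\int\log\det\kappa\ge-\log\det E$.

Let $s=\E\|x_0\|^2\ge D$ and $\gamma=\eta/(2s)$. The density $g_1=(\kappa+\gamma I)^{-1}$ is rational in $e^{i\theta}$ with McMillan degree at most $2Q$, and $\gamma g_1\preceq I$. Apply Lemma \ref{lem:embed} to $\gamma g_1$ with accuracy $\gamma^2$, rescale, and add observation noise of covariance $\gamma I$. This produces a LEG process of the stated rank with $g_1+\gamma I\preceq g\preceq g_1+2\gamma I$. Almost everywhere,
\[
g^{-1}\preceq\kappa+\gamma I,\qquad\log\det g\le\log\det(\kappa^{-1}+2\gamma I)\le-\log\det\kappa+2\gamma\tr\kappa .
\]
Integrating, $d(f\|g)\le(1+\eps)\delta+\frac12\gamma(s+2D)\le(1+\eps)\delta+\eta$.\qedhere
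\end{enumerate}
\end{proof}

\section{Extensions}

\emph{Latent and unobserved values.} Let $y$ be jointly Gaussian with $x$; it could be the noiseless signal at any time, a derivative, or a future observation. Since $y-\E[y\mid x]$ is independent of every view, \eqref{eq:main} gives
\[
\Var(y\mid Z_t)-\Var(y\mid x)\le(1+\eps)\big[\err(y\mid Y_t)-\Var(y\mid x)\big].
\]
So in smoothing, interpolation and forecasting, the factor $1+\eps$ multiplies only the excess over exact GP inference.

\emph{Lower bounds for arbitrary algorithms.} Lower bounds on rank now imply lower bounds on memory. For example, take a scalar GP with spectral density bounded above and below, whose optimal predictor has coefficients $cj^{-\alpha}$ with $c\ne0$ and $\alpha>1$. Song \cite[Theorem 1]{song} shows that linear predictors with $r$ states have excess risk at least $e^{-O(\sqrt r)}$ as $r\to\infty$. (The bound is stated for truncated filters and passes to stable filters in the limit.) By Theorem \ref{thm:leg}(1), every one-pass algorithm with $b$ bits of state has average excess risk at least $e^{-O(\sqrt b)}$. No smoothness or contraction assumption on its dynamics is needed.

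\section{Conclusions}

For GPs on one dimension, nonlinearity, randomization and repeated passes buy very little: whatever an algorithm achieves by moving $b$ nats across each gap, two linear recursions of comparable dimension achieve too. Thus a task that needs a large rank is expensive in memory for every method.

The results have limits. Width measures memory and communication, not arithmetic, and we make no claim about the cost of finding the matrices $A_t,B_t$. For irregular observation times our recursions vary in time and need not come from a LEG kernel. Finally, we do not know whether rank $O(b/\eps)$ always suffices in \eqref{eq:main}, with neither the term $m$ nor a factor depending on $n$.

\appendix

\section{From discrete-time spectra to LEG kernels}

A discrete-time state-space model need not arise by sampling a continuous-time one \cite{brockwell}. It does so approximately, with a controlled increase in rank.

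\begin{lemma}\label{lem:embed}
Let $g$ be the spectral density of a stationary sequence in $\R^D$. Suppose that $0\preceq g\preceq I$ and that $g$ is rational in $e^{i\omega}$ with McMillan degree at most $2Q$. For every $\gamma\in(0,\frac12]$ there is a noiseless LEG process of rank $O\big(D(Q+\log(1/\gamma))\big)$ whose samples at the integers have spectral density between $g$ and $g+\gamma I$.
\end{lemma}

\begin{proof}
Put $\ell=Q+\lceil\log(3/\gamma)\rceil$. All implied constants are absolute. Let $\chi$ be the indicator of $[-\pi,\pi]$ convolved with the normal density of variance $1/\ell$. It is entire, with $|\chi(\omega)|\le e^{\ell(\Im\omega)^2/2}$. On the real line $\chi\ge0$ and $\sum_k\chi(\omega+2\pi k)=1$, and $\chi(\omega)\le e^{-\ell\omega^2/5}$ for $|\omega|\ge10$. We approximate the meromorphic function $\varphi=\chi g$ by a rational function of $\omega$.

\begin{enumerate}
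\item \emph{Choosing a contour.} List the poles of $g$ in the disc $|e^{i\omega}|<1$ as $\lambda_j=|\lambda_j|e^{i\theta_j}$, with multiplicity. There are at most $2\ell$. Multiplying by their Blaschke product and using the maximum principle gives
\[
\|g(\omega)\|\le\prod_j\frac2{|e^{i\omega}-\lambda_j|}\qquad(\Im\omega\ge0).
\]
The lower half-plane is covered by $g(\bar\omega)=g(\omega)^*$. Let $\Gamma_a$ be the boundary of the square $[-a,a]^2$, where $99\le a\le102$. On its upper half,
\[
|e^{i\omega}-\lambda_j|\ge d_j(a):=\min\big\{e^{-102}|\sin(a-\theta_j)|,\ e^{-102}|\sin(a+\theta_j)|,\ \big|e^{-a}-|\lambda_j|\big|\big\}.
\]
The integrals $\int_{100}^{101}\log(1/d_j(a))\,da$ are bounded uniformly in $\lambda_j$. So some $a\in[100,101]$ has $\prod_jd_j(a)\ge e^{-O(\ell)}$. Each $d_j$ is $1$-Lipschitz and at most $1$. We can therefore vary $a$ over an interval of length $e^{-O(\ell)}$ without reducing any $d_j$ by more than half. All the resulting contours enclose the same $O(\ell)$ poles, and $\|\varphi\|\le e^{O(\ell)}$ on each of them.

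\item \emph{Removing the poles.} Let $r$ be the sum of the principal parts of $\varphi$ at the enclosed poles. The integral $\frac1{2\pi i}\oint_{\Gamma_a}\varphi(\zeta)(\zeta-\omega)^{-1}d\zeta$ equals $\varphi(\omega)-r(\omega)$ inside the contour and $-r(\omega)$ outside. Every real $\omega$ is at distance at least $e^{-O(\ell)}$ from one of our contours. So there is $\Theta=e^{O(\ell)}$ with $\|r\|\le\Theta$ on $\R$ and $\|\varphi-r\|\le\Theta$ on the disc $|\omega|\le80$.

\item \emph{Truncating.} Let $p$ be the Taylor polynomial of $\varphi-r$ at zero of degree $N-1$. Cauchy's estimates give $\|\varphi-r-p\|\le2\Theta\,2^{-N}$ for $|\omega|\le40$, and $\|r+p\|\le3\Theta(|\omega|/40)^N$ for real $|\omega|\ge40$. Put
\[
\varphi_0(\omega)=\frac{r(\omega)+p(\omega)}{1+(\omega/20)^{2N}} .
\]
For real $\omega$,
\[
\|\varphi_0(\omega)-\varphi(\omega)\|\le
\begin{cases}
2\Theta\,2^{-N}+4^{-N}&|\omega|\le10,\\
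2\Theta\,2^{-N}+e^{-\ell\omega^2/5}&10\le|\omega|\le40,\\
3\Theta(10/|\omega|)^N+e^{-\ell\omega^2/5}&|\omega|\ge40.
\end{cases}
\]
For a suitable $N=O(\ell)$, this is at most $e^{-\ell}/(1+\omega^2)$ everywhere.
\end{enumerate}

The contours are symmetric in both axes, so $\varphi_0$ inherits the symmetries $\varphi(\bar\omega)=\varphi(\omega)^*$ and $\varphi(-\omega)=\varphi(\omega)^\top$. Thus $\varphi_1=\varphi_0+e^{-\ell}(1+\omega^2)^{-1}I$ is the spectral density of a real continuous-time process, and
\[
\varphi\preceq\varphi_1\preceq\varphi+2e^{-\ell}(1+\omega^2)^{-1}I .
\]
The samples of this process have density $\sum_k\varphi_1(\omega+2\pi k)$, which lies between $g$ and $g+3e^{-\ell}I\preceq g+\gamma I$. The entries of $\varphi_1$ are strictly proper with a common denominator of degree $O(\ell)$, so its McMillan degree is $O(D\ell)$. Rational spectral factorization \cite{youla} realizes it as a stable state-space model of rank $O(D\ell)$. Every such model is a LEG process of the same rank \cite[Lemma 2]{loper}.
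\end{proof}

\section{Known results}\label{sec:known}

\subsection{Error matrices}

In this lemma $u$ may be a finite vector or an infinite sequence with bounded covariance operator on $\ell^2$. In the second case ``invertible'' means boundedly invertible, and determinants are Fredholm determinants.

\begin{lemma}\label{lem:err}
Let $(u,v)$ be jointly Gaussian and let $M$ be a discrete random variable of finite entropy.
\begin{enumerate}
\item If $C=\Cov(u\mid v)$ is invertible, then $P=\err(u\mid M,v)$ is invertible, $P\preceq C$, and $\log\det(CP^{-1})\le2\Ent(M)$.
\item Fix the law of $(u,M)$. Among those $v$ that are independent of $M$ given $u$, the error $\err(u\mid M,v)$ depends only on $\Cov(u\mid v)$.
\item Let $E=\err(u\mid Y)$ be invertible, let $T$ be bounded, and let $\xi$ be standard normal and independent of $(u,Y)$. Then $\err(u\mid Y,Tu+\xi)\preceq(E^{-1}+T^\top T)^{-1}$. The right side is concave in $E$.
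\item Let $u$ have precision $K$, and let $E\succeq0$ be invertible. If $E^{-1}\preceq\lambda K$ on $\ker F$, then $\Cov(u\mid Fu)\preceq\lambda E$.
\end{enumerate}
\end{lemma}

\begin{proof}\leavevmode
\begin{enumerate}
\item Clearly $P\preceq C$. In finite dimensions, the maximum entropy property of Gaussians and concavity of $\log\det$ give $h(u\mid M,v)\le\frac12\log\det(2\pi eP)$. Hence $\frac12\log\det(CP^{-1})\le\MI(u;M\mid v)\le\Ent(M)$. In infinite dimensions, apply this to every finite-dimensional compression of $C^{-1/2}PC^{-1/2}$. This shows first that $I-C^{-1/2}PC^{-1/2}$ has finite trace, and then, on compressing to eigenvectors, that the same bound holds.
\item Let $\hat u=\E[u\mid v]$. Given $\hat u$, the variable $v$ is independent of $(u,M)$, so $\err(u\mid M,v)=\err(u\mid M,\hat u)$. The law of $(u,\hat u)$ is determined by $\Cov(u\mid v)$, and $M$ is independent of $\hat u$ given $u$.
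\item Let $\hat u=\E[u\mid Y]$. The estimate $c^\top\hat u+k^\top(Tu+\xi-T\hat u)$ of $c^\top u$ has error $(c-T^\top k)^\top E(c-T^\top k)+\|k\|^2$. The minimum over $k$ is $c^\top(E^{-1}+T^\top T)^{-1}c$, and a minimum of affine functions of $E$ is concave.
\item Whitening $u$ shows that $\Var(c^\top u\mid Fu)=\sup_{w\in\ker F}(2c^\top w-w^\top Kw)$. This is at most $\sup_w(2c^\top w-\lambda^{-1}w^\top E^{-1}w)=\lambda c^\top Ec$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Nonnegative subspaces}

The second part below is a case of the Iokhvidov--Ky Fan invariant subspace theorem \cite{fan,treil}. We include the usual proof because we need it over the reals.

\begin{lemma}\label{lem:krein}
Let $\Omega$ be a bounded self-adjoint operator on a real Hilbert space, and suppose its spectral subspace $\cH_-$ for $(-\infty,0)$ has finite dimension $Q$. Call a subspace nonnegative if the form $\Omega$ is nonnegative on it.
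\begin{enumerate}
\item Every nonnegative subspace lies in a closed nonnegative subspace of codimension $Q$.
\item If $V$ is bounded and $V^\top\Omega V\succeq\Omega$, some closed nonnegative subspace of codimension $Q$ is $V$-invariant.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\cH_+=\cH_-^\perp$ and $S=|\Omega|^{1/2}$, and let $w_\pm$ be the components of $w$. Then $\langle w,\Omega w\rangle=\|Sw_+\|^2-\|Sw_-\|^2$, and $S$ is invertible on $\cH_-$. Let $\mathcal K$ be the set of linear maps $K:\cH_+\to\cH_-$ with $\|SKw\|\le\|Sw\|$ for all $w$. Their graphs are closed nonnegative subspaces of codimension $Q$.
\begin{enumerate}
\item If $W$ is nonnegative, the map $Sw_+\mapsto Sw_-$ for $w\in W$ is a well-defined contraction. Extend it to a contraction $C:\cH_+\to\cH_-$. Then $S^{-1}CS$ belongs to $\mathcal K$, and its graph contains $W$.
\item The set $\mathcal K$ is convex and norm-bounded, and it is compact for pointwise convergence since $\cH_-$ has finite dimension. Let $\Phi(K)$ be the set of $K'\in\mathcal K$ whose graph contains the image under $V$ of the graph of $K$. That image is nonnegative, so $\Phi(K)$ is nonempty by part 1. Membership means
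\[
K'\big(V(w+Kw)\big)_+=\big(V(w+Kw)\big)_-\qquad\text{for all }w\in\cH_+ .
\]
This condition is affine in $K'$ and is preserved under pointwise limits of $(K,K')$ in $\mathcal K\times\mathcal K$. The Kakutani--Fan--Glicksberg theorem gives some $K\in\Phi(K)$, and its graph is $V$-invariant.\qedhere
\end{enumerate}
\end{proof}

\end{document}
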